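# A Markov Property for Strong Equivalence of Chain Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Roverato and Studený (2006) divided each AMP Markov equivalence class of chain graphs into strong equivalence classes and asked whether some Markov property gives rise to them. We show that no rule listing conditional independences among the variables does so, if it respects relabelling of the nodes, but that a conditional independence property of *residuals* does. We work with positive distributions. The new *strong Markov property* holds in every structural equation model whose equations are invertible and whose errors are Markov with respect to the lines. It reduces to the AMP property for Gaussian distributions and for graphs without flags. Two chain graphs define the same model iff they are strongly equivalent, and within an AMP class the inclusion of models is the reverse of the flag ordering. The property implies constraints saying that the information which one set of variables carries about another does not depend on a third. We give a sound and complete separation criterion for these constraints, which also covers invertible structural equation models. Under a faithfulness assumption, which can be met for every graph, two tests per triplex recover the strong equivalence class from the AMP class, with no parametric assumption.

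**Keywords:** chain graph, strong equivalence, flag ordering, strong Markov property, invertible structural equations, separation criterion, causal discovery

## 1. Introduction

This paper is about how much of a chain graph can be learned from observational data. Two classical ways of reading conditional independences from a chain graph are the *LWF* Markov property (Lauritzen and Wermuth, 1989; Frydenberg, 1990) and the *AMP* Markov property (Andersson, Madigan and Perlman, 2001). The AMP reading comes from structural equations. An arrow puts one variable into the equation of another, and a line allows the errors of two equations to be dependent.

Conditional independence separates these two roles poorly. The graphs

$$a\to c\leftarrow b,\qquad a\to c-b,\qquad a-c\leftarrow b$$

all state that $a$ is independent of $b$, and no arrow is common to the three. Thus the collider, on which causal discovery in acyclic directed graphs rests, establishes neither of its arrows once dependent errors are admitted.

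Roverato and Studený (2006) introduced a finer relation, *strong equivalence*, which tells these graphs apart. Each strong equivalence class has a largest graph, whose arrows are those shared by the whole class. The strong classes within an AMP class are arranged by a *flag ordering*, with the *deflagged graphs* at the bottom. This structure served as a combinatorial device for choosing a representative, and their paper ends by asking whether it comes from a Markov property. We know of no earlier answer.

Later work has studied the AMP class itself (Sonntag and Peña, 2015; Peña, 2018), or has gone beyond it by restricting the equations. Peña (2017) exploits nonlinearities in models with additive noise. Wang and Bhattacharyya (2022) impose conditions on residual covariance matrices, and Zhao, Zhang and Wang (2024) impose sparsity and low-rank conditions on Gaussian models. General invertible equations have been used to identify counterfactuals when the graph is known (Nasr-Esfahany, Alizadeh and Shah, 2023), and to identify graphs from several environments (Montagna and Locatello, 2026). Here the graph is unknown, there is one distribution, and the errors may be dependent.

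Our results, stated for positive distributions, are as follows.

1. Strong equivalence cannot be obtained from conditional independences among the variables by any rule that respects relabelling (Proposition 1).

2. It is obtained from the *strong Markov property*, which concerns residuals. Within an AMP class, the flag ordering is reverse inclusion of the models, and the deflagged graphs define the largest model (Theorem 5).

3. The property implies *invariance statements*, which can be formulated without residuals. We give a sound and complete graphical criterion for them. The same theorem determines all invariance statements implied by invertible structural equations over a given graph (Theorem 10).

4. Under a faithfulness assumption, the strong equivalence class is identifiable, and the identifiable arrows are exactly those of its largest graph (Theorem 12). A rank version of the procedure succeeds for almost all parameters of a heteroscedastic extension of the Gaussian AMP model (Proposition 13).

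Section 2 fixes terminology. Section 3 recalls the results we use and gives the negative answer. Sections 4, 5 and 6 treat the Markov property, the criterion and the recovery procedure, and Section 7 discusses limitations. The longer proofs are in the Appendix.

## 2. Basic Concepts

A *chain graph* (CG) over a finite set $N$ has *arrows* $a\to b$ and *lines* $a-b$, at most one edge between two nodes, and no semi-directed cycle. Its *components* are the connected components of the graph of lines. They can be ordered into a *chain* in which all arrows point forward, and $\mathrm{pre}(\tau)$ denotes the union of the components before $\tau$.

For a subset $\sigma$ of a component, $\mathrm{pa}(\sigma)$ is the set of parents of its nodes. The set $\mathrm{cl}(\sigma)$ consists of $\sigma$ and its *neighbours*, the nodes joined to it by a line. We often use the fact that if $u\to v-w$ and $u,w$ are adjacent, then $u\to w$.

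Let $a,b$ be non-adjacent. Then $a\to c\leftarrow b$ is an *immorality* and $a\to c-b$ is a *flag*. The pair $\langle\{a,b\},c\rangle$ is a *triplex* if these nodes form one of the three graphs displayed in Section 1.

Two CGs with the same adjacencies are *triplex equivalent* if they have the same triplexes. They are *strongly equivalent* if they have the same immoralities and the same flags. We write $H\ge G$ if $H$ and $G$ have the same adjacencies and every arrow of $H$ is an arrow of $G$. For triplex equivalent graphs, $H$ is *flag larger* than $G$ if every flag of $G$ is a flag of $H$. This restates Definition 5 of Roverato and Studený (2006).

A *route* is a sequence of nodes in which consecutive nodes are adjacent. Nodes and edges may repeat. An inner occurrence of $v$ is a *triplex occurrence* if it has the form $\to v\leftarrow$, $\to v\,-$ or $-\,v\leftarrow$. A route is *$Z$-open* if its triplex occurrences are in $Z$ and its other inner occurrences are outside $Z$. For disjoint sets, $Z$ *separates* $A$ from $B$ if no $Z$-open route joins them.

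Each node $v$ carries a random variable $X_v$ with values in a standard Borel space. A distribution is *positive* if it has the same null sets as the product of its marginals. Functions are measurable, and relations between random variables hold almost surely. A distribution is *AMP Markov* for $G$ if, for every component $\tau$,

- **(A1)** $X_\tau\perp X_{\mathrm{pre}(\tau)}\mid X_{\mathrm{pa}(\tau)}$;
- **(A2)** given $X_{\mathrm{pa}(\tau)}$, the vector $X_\tau$ is globally Markov for the undirected graph $G_\tau$;
- **(A3)** $X_\sigma\perp X_{\mathrm{pa}(\tau)}\mid X_{\mathrm{pa}(\sigma)}$ for all $\sigma\subseteq\tau$.

## 3. Equivalence Classes and Conditional Independence

### 3.1 Known Results

We rely on the following results.

**(K1)** A distribution, positive or not, is AMP Markov iff $X_A\perp X_B\mid X_Z$ whenever $Z$ separates $A$ from $B$. Any two non-adjacent nodes are separated by some set. See Andersson et al. (2001); for the formulation with routes, see Levitz, Perlman and Madigan (2001, Theorem 4.1) and Peña (2016, Theorem 2).

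**(K2)** Two CGs have the same separations iff they are triplex equivalent (Andersson et al., 2001, Theorem 5).

**(K3)** Let $G,H$ be triplex equivalent. Replace each line of $H$ that is an arrow in $G$ by that arrow. The result is a CG triplex equivalent to both (Andersson et al., 2001, Lemma 4).

**(K4)** Let $U,L$ be components with $K=\mathrm{pa}(L)\cap U\neq\emptyset$, and put $\Pi=\mathrm{pa}(L)\setminus U$. Replacing the arrows from $U$ to $L$ by lines is a *legal merging* if $K$ is complete, every node of $K$ has parent set $\Pi$, and every node of $L$ has parent set $K\cup\Pi$. A legal merging gives a strongly equivalent CG. The strong class of $G$ has a largest element $G^\dagger$ with respect to $\ge$, and repeated legal merging leads to it (Roverato and Studený, 2006, Proposition 15 and Corollaries 13 and 17).

### 3.2 Conditional Independence Does Not Suffice

**Proposition 1** *Assign to each CG a list of conditional independences between disjoint sets of variables, in a way that commutes with relabelling of the nodes. Then two CGs on three nodes define the same model without being strongly equivalent.*

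**Proof** Close the list assigned to the flag $a\to c-b$ under the semi-graphoid axioms. This does not change the model. The closure is determined by its statements about pairs of nodes. For each node $k$, with $l,m$ the other two, let $t_k\subseteq\{0,1\}$ contain $0$ if $l\perp m$ is in the closure, and $1$ if $l\perp m\mid k$ is.

Suppose the three sets $t_k$ are distinct. Two of them are non-empty, and we can name these $t_k,t_l$ so that $0\in t_k$ and $1\in t_l$. Contraction gives $m\perp\{k,l\}$. Hence $t_k=t_l=\{0,1\}$, a contradiction.

So $t_k=t_l$ for some $k\ne l$, and exchanging $k$ and $l$ preserves the closure. The same exchange turns the flag into a different flag. ■

## 4. The Strong Markov Property

### 4.1 Definition

The symmetry in Proposition 1 disappears if a variable may be adjusted for its parents.

**Definition 2** *(residuals)* Random variables $\varepsilon_v$, $v\in N$, with values in standard Borel spaces, are *residuals* for $G$ if each of $\varepsilon_v$ and $X_v$ is a function of the other and of $X_{\mathrm{pa}(v)}$.

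For real variables, a residual $\varepsilon_v=r_v(X_v,X_{\mathrm{pa}(v)})$ is *increasing* if $r_v$ is strictly increasing in its first argument. It is *additive* if $\varepsilon_v=X_v-m_v(X_{\mathrm{pa}(v)})$. Regression residuals are additive. Conditional ranks are increasing when the conditional distribution functions are strictly increasing.

**Definition 3** *(strong Markov property)* A distribution has the *strong Markov property* for $G$ if it is AMP Markov and there are residuals such that, for every subset $\sigma$ of every component $\tau$,

$$\varepsilon_{\mathrm{cl}(\sigma)}\perp X_{\mathrm{pa}(\tau)}\mid X_{\mathrm{pa}(\sigma)}. \tag{S}$$

The set of positive distributions with this property is denoted by $M(G)$. For real variables, $M^{\uparrow}(G)$ and $M^{\mathrm{add}}(G)$ are defined in the same way with increasing and additive residuals.

Each of the three Markov properties says that some law depends on $X_{\mathrm{pa}(\tau)}$ only through $X_{\mathrm{pa}(\sigma)}$. For AMP it is the *marginal* law of $\sigma$. For LWF it is the *conditional* law of $\sigma$ given its neighbours. In (S) it is the *joint* law of $\sigma$ and its neighbours, after adjustment. For the flag $a\to c-b$, condition (S) reads $(X_b,\varepsilon_c)\perp X_a$.

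An *invertible structural equation model* (invertible SEM) over $G$ is a system

$$X_v=f_v(\varepsilon_v,X_{\mathrm{pa}(v)}),\qquad v\in N,$$

in which $\varepsilon_v$ can be recovered from $X_v$ and $X_{\mathrm{pa}(v)}$, and $\varepsilon$ is globally Markov for the graph of lines. Additive, location-scale, post-nonlinear and strictly monotone equations are all invertible.

**Proposition 4**

(a) *Every positive invertible SEM over $G$ belongs to $M(G)$.*

(b) *Every regular Gaussian AMP Markov distribution belongs to $M^{\mathrm{add}}(G)$.*

(c) *If $G$ has no flags, then $M(G)$ consists of all positive AMP Markov distributions.*

**Proof** In (a), $\varepsilon_\tau$ is independent of $X_{\mathrm{pre}(\tau)}$, and (A1)–(A3) and (S) follow. In (b), the residuals $X_v-E[X_v\mid X_{\mathrm{pa}(\tau)}]$, $v\in\tau$, are jointly independent of $X_{\mathrm{pa}(\tau)}$. By (A3), the conditional mean involves only $X_{\mathrm{pa}(v)}$. In (c), all nodes of a component have the same parents, so (S) is void. ■

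In particular, the property is the usual one for undirected graphs and for acyclic directed graphs.

### 4.2 Equivalence and Inclusion

**Theorem 5** *Fix state spaces with at least two points each, and let $G,H$ be CGs over $N$.*

(a) *$M(G)=M(H)$ iff $G$ and $H$ are strongly equivalent.*

(b) *If $G$ and $H$ are triplex equivalent, then $M(H)\subseteq M(G)$ iff $H$ is flag larger than $G$.*

*For real variables, both statements also hold for $M^{\uparrow}$ and for $M^{\mathrm{add}}$.*

The proof is in the Appendix. Part (a) answers the question of Roverato and Studený. Part (b) gives a statistical meaning to the rest of their construction. The deflagged graphs form the least strong class in the flag ordering, so their model contains those of all other graphs in the AMP class. The largest deflagged graph therefore represents the weakest hypothesis in that class.

## 5. Invariance Statements

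The residuals in Definition 3 are not specified in advance. We now describe consequences of the property that do not depend on their choice.

### 5.1 Definition

**Definition 6** *(invariance statement)* Let $A,B,C,D$ be disjoint, with $A,B,D$ non-empty. The statement $\langle A,D\,\|\,B\mid C\rangle$ holds if there is a function $W$ of $X_{B\cup C\cup D}$ such that

$$X_A\perp X_D\mid W,X_B,X_C\qquad\text{and}\qquad W\perp X_B\mid X_A,X_C. \tag{1}$$

In words: given $C$, the information that $D$ carries about $A$ does not depend on $B$. Regard $X_D$ as an experiment with parameter $X_A$. Then $W$ is a sufficient statistic whose law is free of $X_B$. The experiments for different values of $X_B$ are thus equivalent in the sense of Blackwell (1953).

**Lemma 7** *Let the distribution be positive, let $X_A,X_B,X_C$ take finitely many values, and suppose $\langle A,D\,\|\,B\mid C\rangle$ holds. For a probability distribution $\mu$ on the values of $X_A$, put*

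$$P_\mu^{x_B,x_C}=\sum_{x_A}\mu(x_A)\,P(X_D\in\cdot\mid x_A,x_B,x_C).$$

*Then the total variation distance between $P_\mu^{x_B,x_C}$ and $P_{\mu'}^{x_B,x_C}$ does not depend on $x_B$.*

**Proof** Fix $x_B,x_C$. Then $W$ is a function of $X_D$, and $X_D$ is obtained from $W$ by a kernel free of $x_A$. So the distance equals that between the corresponding laws of $W$, which do not depend on $x_B$. ■

### 5.2 Separation Criterion

We treat several models at once. Let $\mathcal S$ be any set of arrows of $G$, called *soft*. Let $\mathrm{pa}^\circ(\sigma)$ be the set of parents of $\sigma$ along arrows that are not soft. Define $M(G,\mathcal S)$ as the set of positive AMP Markov distributions having residuals with

$$\varepsilon_\sigma\perp X_{\mathrm{pa}(\tau)}\mid X_{\mathrm{pa}^\circ(\sigma)}\qquad\text{for all components }\tau\text{ and all }\sigma\subseteq\tau. \tag{2}$$

A soft arrow enters the equation of its head but has no influence on the errors.

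**Lemma 8** *If $\mathcal S$ consists of all arrows, then $M(G,\mathcal S)$ is the set of positive invertible SEMs over $G$. If $\mathcal S$ consists of the arrows that lie in a flag, then $M(G,\mathcal S)=M(G)$.*

**Proof** In the first case, (A1) and (2) make $\varepsilon_\tau$ independent of all earlier errors, and (A2) makes it Markov for $G_\tau$. The converse is clear.

In the second case, an arrow $v\to d$ is not soft iff $v$ is also a parent of every neighbour of $d$. Hence $\mathrm{pa}^\circ(\mathrm{cl}(\sigma))\subseteq\mathrm{pa}(\sigma)$, and (2) implies (S).

Conversely, let $v\in\mathrm{pa}(\tau)\setminus\mathrm{pa}^\circ(\sigma)$, and let $\sigma_v$ be the set of nodes of $\tau$ that are not children of $v$. Then $\sigma\subseteq\mathrm{cl}(\sigma_v)$, so (S) gives $\varepsilon_\sigma\perp X_v\mid X_{\mathrm{pa}(\tau)\setminus\{v\}}$. Since the law of $X_{\mathrm{pa}(\tau)}$ is positive, the intersection property combines these statements into (2). ■

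**Definition 9** *(active route)* Fix $\langle A,D\,\|\,B\mid C\rangle$, and put $O=B\cup C\cup D$ and $Q=A\cup C$. A *screen* on a route is a triple of consecutive nodes $c-d\leftarrow p$, in this order, such that $d\in D$, $\mathrm{pa}(d)\subseteq O$ and $p\to d$ is soft.

A route $v_0,\dots,v_n$ from $A$ to $B$ is *active* if it has no screen and, for some $k$ with $v_k\in D$, the part $v_0,\dots,v_k$ is $O$-open and the part $v_k,\dots,v_n$ is $Q$-open.

The definition is sensitive to direction. Take the flag $a\to c-b$ with its arrow soft. For $\langle b,c\,\|\,a\mid\emptyset\rangle$, the route $b-c\leftarrow a$ is a screen. For $\langle a,c\,\|\,b\mid\emptyset\rangle$, the route $a\to c-b$ is active.

**Theorem 10** *Let $G$ be a CG and $\mathcal S$ any set of its arrows.*

(a) *An invariance statement with no active route holds for every distribution in $M(G,\mathcal S)$.*

(b) *There are finite state spaces and a distribution in $M(G,\mathcal S)$ that violates every invariance statement with an active route, and whose only conditional independences are the separations in $G$.*

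The proof is in the Appendix. By Lemma 8, the theorem gives a complete criterion both for the strong Markov property and for invertible SEMs. The criterion can be checked in polynomial time by a search that remembers the last edge traversed and which part of the route it is in.

## 6. Recovery Procedure

### 6.1 Testing for a Flag

Suppose the adjacencies and triplexes of $G$ are known. For a triplex $\langle\{a,b\},c\rangle$, let $V_1$ be the set of nodes $w$ adjacent to $c$ such that

- $\langle\{a,w\},c\rangle$ or $\langle\{b,w\},c\rangle$ is a triplex, or
- $w$ is adjacent to both $a$ and $b$, and $\langle\{a,b\},w\rangle$ is not a triplex.

Let $V_2$ be the set of nodes $p$ such that $\langle\{p,c\},w\rangle$ is a triplex for some $w\in V_1$. Put $C=(V_1\cup V_2)\setminus\{a,b\}$. The *test of $(a,c,b)$* is the statement $\langle b,c\,\|\,a\mid C\rangle$.

**Proposition 11** *Let $P\in M(G)$, and let $\langle\{a,b\},c\rangle$ be a triplex.*

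(a) *If $a\to c-b$ is a flag of $G$, then $\mathrm{pa}(c)\subseteq C\cup\{a\}$ and $(X_b,\varepsilon_c)\perp X_a\mid X_C$. In particular, the test of $(a,c,b)$ holds.*

(b) *Otherwise $b\to c$ is in $G$, and $b,c,a$ is an active route for the test.*

**Proof** Part (b) follows from the definitions. For (a), let $\sigma$ be the set of neighbours of $c$ that are not children of $a$, so that $b\in\sigma$. We first show that $V_1=\mathrm{pa}(c)\cup\sigma$.

- A parent $w$ of $c$ forms a triplex at $c$ with $a$ or with $b$, unless it is adjacent to both. In that case $w\to b$, so $\langle\{a,b\},w\rangle$ is not a triplex. Hence $w\in V_1$.
- A node $w\in\sigma$ lies in the flag $a\to c-w$, so $w\in V_1$.
- Any other node $w$ adjacent to $c$ is a child of $c$, or a neighbour of $c$ with $a\to w$. It forms no triplex at $c$ with $a$ or $b$. If it is adjacent to both, then $a\to w\leftarrow b$ or $a\to w-b$. Hence $w\notin V_1$.

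It follows that $V_2$ consists of the parents of $\sigma$ that are not adjacent to $c$. The other parents of $\sigma$ are parents of $c$. Thus $V_1\cup V_2=\sigma\cup\mathrm{pa}(\sigma\cup\{c\})$.

Now $c\in\mathrm{cl}(\sigma)$ and $a\notin\mathrm{pa}(\sigma)$. By (S),

$$(X_\sigma,\varepsilon_c)\perp X_a\mid X_{\mathrm{pa}(\sigma\cup\{c\})\setminus\{a\}}.$$

Weak union gives the asserted independence, and $W=\varepsilon_c$ satisfies (1). ■

A failed test therefore proves the arrow $b\to c$, with no assumption beyond membership in the model and knowledge of the AMP class.

### 6.2 Overall Procedure

Call $P\in M(G)$ *flag-faithful* to $G$ if its conditional independences are the separations in $G$, and the test of $(a,c,b)$ fails whenever $\langle\{a,b\},c\rangle$ is a triplex and $a\to c-b$ is not a flag. By Theorem 10(b) and Proposition 11(b), every CG has such a distribution.

**Algorithm 1** Recovery of the strong equivalence class.

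1. Find the adjacencies and triplexes from the conditional independences, for instance as in Peña (2014).
2. For each triplex $\langle\{a,b\},c\rangle$, test $(a,c,b)$ and $(b,c,a)$. Record the flag whose test holds. If neither holds, record an immorality.
3. Construct a CG with these adjacencies, immoralities and flags.
4. Apply legal mergings as long as possible, and return the result.

**Theorem 12** *Let $P\in M(G)$ be flag-faithful to $G$. Then Algorithm 1 returns $G^\dagger$. After Step 1 it needs two tests per triplex and polynomial time. The CGs to which $P$ is flag-faithful are exactly those strongly equivalent to $G$, so an arrow is common to all of them iff it is in $G^\dagger$.*

The proof is in the Appendix. If $G$ is an acyclic directed graph, then $G^\dagger$ is its essential graph (Roverato and Studený, 2006, Section 7). So, under flag-faithfulness, every arrow of the essential graph remains identifiable when all CGs are admitted as competing explanations.

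### 6.3 A Rank Test

Let $P\in M^{\uparrow}(G)$, and let $a\to c-b$ be a flag. Given $(X_a,X_C)$, the residual $\varepsilon_c$ is a strictly increasing function of $X_c$. By Proposition 11(a), the conditional Kendall's tau of $(X_b,X_c)$ given $(X_a,X_C)$ does not depend on $X_a$. Call this statement the *rank test of $(a,c,b)$*. It is related to the simplifying assumption for conditional copulas (Hobæk Haff, Aas and Frigessi, 2010).

Consider the invertible SEM

$$X_v=\sum_{u\in\mathrm{pa}(v)}\beta_{vu}X_u+\exp\Big(\sum_{u\in\mathrm{pa}(v)}\gamma_{vu}\tanh X_u\Big)\varepsilon_v,\qquad \varepsilon\sim N(0,\Omega^{-1}), \tag{3}$$

where $\Omega$ is positive definite and has off-diagonal entries only on lines. For $\gamma=0$ this is the centred Gaussian AMP model.

**Proposition 13** *For every CG $G$ and Lebesgue-almost all $(\beta,\gamma,\Omega)$ in (3), Algorithm 1 with rank tests returns $G^\dagger$.*

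The proof is in the Appendix. The algorithm does not use the form of (3). The family serves to show that arbitrarily small departures from the Gaussian model can reveal the strong class.

## 7. Conclusions

Strong equivalence is the Markov equivalence of a nonparametric model, and the flag ordering compares these models by inclusion. An AMP class need not contain a graph whose arrows are exactly the identifiable ones. Under the strong Markov property and flag-faithfulness, $G^\dagger$ is such a graph.

The results have limits. They concern population distributions, and we have not studied finite-sample tests. A regular Gaussian distribution satisfies every invariance statement, so it reveals nothing beyond its AMP class. Completeness in Theorem 10 is proved for unrestricted residuals only. Invertible SEMs can form a proper submodel of $M(G)$, in which more may be identifiable.

Also, adding a line need not enlarge $M(G)$. Let $G_1$ have the edges $a\to c-b$, $c-d$ and $a\to d$, and let $G_2$ have $b-d$ in addition. The statement $\langle b,d\,\|\,a\mid\emptyset\rangle$ holds in $M(G_2)$ by (S), whereas $b-c-d\leftarrow a$ is active in $G_1$.

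This is a price of Theorem 5(b). Suppose that a family of models on finite state spaces

- is the usual one for undirected graphs and satisfies the "if" parts of Theorem 5;
- grows when edges are added;
- allows a node without lines or children to be added with any positive kernel, or to be marginalized out.

Start with $b-d$ and an isolated node $a$. Add $a\to d$, add $c$ with parents $a,d$, and merge $c$ with $\{b,d\}$. Then add $c-b$, direct both lines at $d$ towards $d$, and remove $d$. The model of $a\to c-b$ must now allow any positive kernel for $X_c$ given $X_a$ and a slightly noisy copy $X_d$ of $X_b$. Every positive kernel given $(X_a,X_b)$ arises in this way, so the flag could not be told from the immorality.

## Appendix A. Proofs

### Proof of Theorem 5

The residuals constructed in Facts 1 and 2 are increasing or additive whenever the given ones are. Both facts therefore hold for all three versions of the model. By (K1) and (K2), only (S) has to be checked.

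**Fact 1** *If $F$ and $H$ are triplex equivalent and $H\ge F$, then $M(H)\subseteq M(F)$.*

**Proof** Residuals for $H$ are residuals for $F$, since parent sets only grow. Let $\kappa$ be a component of $F$, let $\tau\supseteq\kappa$ be the component of $H$ containing it, and put $K=\mathrm{pa}_F(\kappa)\cap\tau$. We need two observations, which correspond to conditions for feasible merging in Sonntag and Peña (2015).

First, every $k\in K$ is a parent in $F$ of all of $\kappa$. Otherwise $F$ has a flag $k\to y-z$ with $y,z\in\kappa$, while $H$ has $k-y-z$.

Second, $\mathrm{pa}_H(K)\subseteq\mathrm{pa}_H(y)$ for every $y\in\kappa$. Otherwise $H$ has a flag $u\to k-y$, while $F$ has $u\to k\to y$.

Hence, for non-empty $\sigma\subseteq\kappa$,

$$\mathrm{pa}_F(\sigma)=\mathrm{pa}_H(\sigma)\cup K,\qquad \mathrm{cl}_F(\sigma)\cup K\subseteq\mathrm{cl}_H(\sigma),$$

and $X_K$ is a function of $\varepsilon_K$ and $X_{\mathrm{pa}_H(\sigma)}$. Condition (S) for $H$ then gives

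$$(\varepsilon_{\mathrm{cl}_F(\sigma)},X_K)\perp X_{\mathrm{pa}_H(\tau)}\mid X_{\mathrm{pa}_H(\sigma)}.$$

Move $X_K$ into the conditioning set. Since $\mathrm{pa}_F(\kappa)\subseteq\mathrm{pa}_H(\tau)\cup K$, this gives (S) for $F$. ■

**Fact 2** *If $G'$ is obtained from $G$ by a legal merging, then $M(G)\subseteq M(G')$.*

**Proof** Use the notation of (K4). Take $X_y$ itself as the residual of $y\in L$, and keep the other residuals. Only the new component $U\cup L$ needs attention. Its parent set is $\mathrm{pa}_G(U)$.

If $\sigma\subseteq U\cup L$ misses $K\cup L$, then (S) is the same statement in both graphs. Otherwise put $\bar\sigma=(\sigma\cap U)\cup K$. Then

$$\mathrm{pa}_{G'}(\sigma)=\mathrm{pa}_G(\bar\sigma),\qquad \mathrm{cl}_{G'}(\sigma)\subseteq\mathrm{cl}_G(\bar\sigma)\cup L.$$

The vector $Z=(\varepsilon_{\mathrm{cl}_G(\bar\sigma)},X_{\mathrm{pa}_G(\bar\sigma)})$ is a function of $X_{U\cup\mathrm{pa}_G(U)}$, and it determines $X_{K\cup\Pi}$. So (A1) for $L$ gives $X_L\perp X_{\mathrm{pa}_G(U)}\mid Z$. Contraction with (S) for $\bar\sigma$ yields

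$$(\varepsilon_{\mathrm{cl}_G(\bar\sigma)},X_L)\perp X_{\mathrm{pa}_G(U)}\mid X_{\mathrm{pa}_G(\bar\sigma)},$$

which implies (S) for $\sigma$ in $G'$. ■

*Sufficiency.* By (K4) and Facts 1 and 2, $M(G)\subseteq M(G^\dagger)\subseteq M(G)$. So strongly equivalent graphs have the same model.

Let $H$ be flag larger than $G$, and let $F\le H$ be the graph given by (K3). Its lines are those common to $G$ and $H$. Its flags are therefore those common to $G$ and $H$, which are the flags of $G$. Thus $F$ is strongly equivalent to $G$, and $M(H)\subseteq M(F)=M(G)$.

*Necessity in (b).* Let $a\to c-b$ be a flag of $G$ but not of $H$. Let $X_v$, $v\ne c$, be independent fair bits. Define $X_c$ as follows, where $\oplus$ is addition modulo 2 and $Z$ is an independent standard normal variable.

| Form in $H$ | Two-point version | Real version |
|---|---|---|
| $a\to c\leftarrow b$ | $X_c=X_aX_b\oplus\varepsilon_c$, with $P(\varepsilon_c=1)=\frac14$ | $X_c=X_aX_b+Z$ |
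| $a-c\leftarrow b$ | $X_c=X_b\oplus\varepsilon_c$, with $P(\varepsilon_c=1\mid X_a)=\frac12-\frac14X_a$ | $X_c=X_b+(1+X_a)Z$ |

Each is a positive invertible SEM over $H$, and the real versions have additive residuals. In each, the distance between the laws of $X_c$ given $X_b=0$ and given $X_b=1$ depends on $X_a$. By Lemma 7 and Proposition 11(a), none belongs to $M(G)$.

*Necessity in (a).* In view of (b), it remains to consider graphs that are not triplex equivalent. After exchanging $G$ and $H$ if necessary, there are nodes $a,b$, non-adjacent in $G$, for which one of the following holds:

- $a,b$ are adjacent in $H$;
- some $\langle\{a,b\},c\rangle$ is a triplex in $G$, while $a,c,b$ is a path in $H$ that is not a triplex.

Take an invertible SEM over $H$ that passes noisy copies along this edge or path and leaves all other variables independent. It may be binary or linear Gaussian. Then $X_a$ and $X_b$ are dependent given any set of nodes off the edge or path. By (K1), such a set separates $a$ from $b$ in $G$, since a separating set cannot contain the centre of a triplex on $a,b$. Hence $M(H)\not\subseteq M(G)$. ■

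### Proof of Theorem 10(a)

We use explicit error nodes, as in Peña (2013). As in Geiger, Verma and Pearl (1990), we add to a conditioning set the nodes that it determines.

Fix the statement and a distribution in $M(G,\mathcal S)$. Let $G^+$ have a node $v$ for $X_v$ and a node $v^*$ for $\varepsilon_v$, and the following edges:

- $v^*-w^*$ for each line $v-w$ of $G$;
- $v^*\to v$ for each node $v$;
- $u\to v$ for each arrow of $G$;
- $u\to v^*$ for each arrow $u\to v$ of $G$, unless that arrow is soft and $v\in D$.

This is a CG, with a chain in which each $\tau^*$ comes just before the nodes of $\tau$.

The vector $(X,\varepsilon)$ satisfies (A1)–(A3) for $G^+$. Indeed, each $X_v$ is a function of its parents in $G^+$. The variables preceding $\tau^*$ are functions of $X_{\mathrm{pre}(\tau)}$. Given these, $\varepsilon_\tau$ is Markov for $G_\tau$, and the law of $\varepsilon_\sigma$ depends only on $X_{\mathrm{pa}^\circ(\sigma)}$. By (K1), separation in $G^+$ implies conditional independence.

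For $Z\subseteq N$, put $Z^+=Z\cup\{z^*:z\in Z,\ \mathrm{pa}_G(z)\subseteq Z\}$. The variables on $Z^+$ are functions of $X_Z$. A *run* of a route in $G^+$ is a maximal block of consecutive nodes within one set $\{v,v^*\}$.

**Fact 3** *Take a $Z^+$-open route in $G^+$ and replace each run by its node $v$. The result becomes a $Z$-open route in $G$ after inserting detours $v\leftarrow q\to v$, with $q\notin Z$, at some inner occurrences of nodes $v\in Z$.*

**Proof** Edges between runs correspond to edges of $G$ of the same type. Consider an inner run at $v$.

If $v\notin Z$, the run has no triplex occurrence. If it is entered through an arrowhead, at $v$ or at $v^*$, it must therefore be left along an arrow out of $v$. The same holds in the reverse direction. So the resulting occurrence of $v$ is not a triplex occurrence.

If $v\in Z$, every occurrence of $v$ in the run is a triplex occurrence, so neither outer edge is an arrow out of $v$. The result is a triplex occurrence unless both outer edges are lines. In that case the first occurrence of $v^*$ in the run is not a triplex occurrence, so $v^*\notin Z^+$. Hence $v$ has a parent $q\notin Z$, and we insert the detour. ■

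Let $J$ be the set of nodes of $O^+$ at which some $O^+$-open route from $A$ ends. Let $W$ be the vector of variables on $J\cap(D\cup D^*)$. It is a function of $X_O$. We verify the two conditions in (1).

*First condition.* The set $J\cup B\cup C$ separates $A$ from the rest of $O^+$. Indeed, an open route, cut at its first node in that rest, would be $O^+$-open and would put this node into $J$.

It remains to show that the variables on $J$ are functions of $(W,X_B,X_C)$. The only ones in question are the $\varepsilon_z$ with $z\in B\cup C$ and $z^*\in J$. For these, $\mathrm{pa}_G(z)\subseteq O$. Cut an $O^+$-open route from $A$ to $z^*$ at its first visit to $z^*$.

This route cannot leave a parent of $z$ along an arrow out of that parent, because the parents are in $O$. So its last edge is not $p\to z^*$. Nor does it arrive from $z$: that occurrence of $z$ would be a triplex occurrence, entered from a parent or from $z^*$. The last edge is therefore a line.

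Since $z\notin D$, the route can be extended by $z^*\leftarrow p$ for any parent $p$ of $z$. Thus $\mathrm{pa}_G(z)\subseteq J$, and $\varepsilon_z$ is a function of $(W,X_B,X_C)$.

*Second condition.* It suffices to show that $Q^+$ separates $J\cap(D\cup D^*)$ from $B$. Suppose not. Then for some $d\in D$ and $m\in\{d,d^*\}$ there are an $O^+$-open route $\pi_1$ from $A$ to $m$ and a $Q^+$-open route $\pi_2$ from $m$ to $B$. Apply Fact 3 to both and join the results at $d$. We show that the joined route has no screen, so that it is active, contrary to assumption.

Suppose a screen $c-d'\leftarrow p$ has its centre inside the first part. There is no detour at $d'$, since $\mathrm{pa}_G(d')\subseteq O$. The run at $d'$ begins with a line into $d'^*\in O^+$. This must be a triplex occurrence, so the run is left along $d'^*\leftarrow p$. But that arrow is absent from $G^+$.

No screen has its centre inside the second part, whose triplex occurrences lie in $Q$.

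Finally, suppose there is a screen $c-d\leftarrow p$ at the junction. The last run of $\pi_1$ begins with a line into $d^*\in O^+$ and cannot continue to $d$. So $m=d^*$. Since $p\to d^*$ is absent, $\pi_2$ leaves its first run through $d^*\to d\leftarrow p$. This is a triplex occurrence of $d\notin Q^+$, a contradiction. ■

### Proof of Theorem 10(b)

We construct one counterexample for each statement and multiply them. Parity constructions and products are standard tools in completeness proofs; see Geiger and Pearl (1990) and Studený and Bouckaert (1998).

Let $w_0,\dots,w_m$, $m\ge1$, be a route, and let $0\le\delta<\frac12$. Call an index $i$ a *source* if $w_i$ begins a maximal undirected section with at least one line, or if it meets no line and no arrowhead on the route. Take independent bits $\xi_i$, fair at sources and equal to $1$ with probability $\delta$ elsewhere. Put

$$e_i=\begin{cases}e_{i-1}\oplus\xi_i&\text{if }w_{i-1}-w_i,\\ \xi_i&\text{otherwise,}\end{cases}\qquad Y_i=e_i\oplus\bigoplus_{j=i\pm1,\ w_j\to w_i}Y_j .$$

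We call the $Y_i$ the *standard bits* of the route. Let $T$ be the set of indices of triplex occurrences.

**Fact 4** *The bit $Y_0$ is independent of $Y_T$, but not of $(Y_T,Y_m)$. If $\delta=0$, then on the event $Y_T=0$ all $Y_i$ with $i\notin T$ are equal, and both common values have positive probability.*

**Proof** The triplex occurrences cut the route into stretches of the form $\leftarrow\cdots\leftarrow S\to\cdots\to$. Here $S$ is a node or an undirected section, and it supplies the source of the stretch.

Apart from non-source terms, $Y_i$ is the source bit of its stretch if $i\notin T$. If $i\in T$, it is the sum of the source bits of the two adjoining stretches. This proves the last assertion. It also shows that flipping all source bits flips $Y_0$ and preserves $Y_T$. So $Y_0$ is fair and independent of $Y_T$.

Finally, $Y_0\oplus Y_m\oplus\bigoplus_{i\in T}Y_i$ is the sum of the non-source bits, which is biased. So $Y_0$ is not independent of $(Y_T,Y_m)$. ■

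Let $X_v$ collect the bits $Y_i$ at all occurrences of $v$, and let $\varepsilon_v$ collect the corresponding $e_i$. For $\delta>0$ this is a positive invertible SEM over $G$, because the law of $\varepsilon$ is a product of factors on nodes and lines. If $C$ does not separate $A$ from $B$, take a $C$-open route between them with no inner node in $A\cup B$. By Fact 4, the resulting distribution violates $X_A\perp X_B\mid X_C$.

Now let $\langle A,D\,\|\,B\mid C\rangle$ have an active route $v_0,\dots,v_n$. Choose it with $k$ minimal, cut it at its first node in $B$ after $v_k$, and write $d=v_k$. By minimality, $v_1,\dots,v_k\notin A$.

Moreover, *if $v_{k-1}\leftarrow v_k$, then no earlier $v_i$ is in $D$.* Otherwise take the last such $i$. The route from $v_i$ to the next node in $B$ is $Q$-open, because $v_k$ is not a triplex occurrence. So $i$ could replace $k$.

*Construction.* Put standard bits $Y'_k,\dots,Y'_n$ with parameter $\delta$ on the second part, and let $t=Y'_k$. Independently, put standard bits $Y_0,\dots,Y_k$ with parameter $\frac14$ on the first part. Then modify the first part according to its last edge.

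1. If this edge is an arrow, in either direction, multiply the term that it contributes by $t$.
2. If it is a line and $d$ has a parent $q\notin O$, place a new fair bit $R$ at $q$ and add $(1-t)R$ to $Y_k$.
3. If it is a line and $\mathrm{pa}(d)\subseteq O$, draw $\xi_k$ as a fair bit when $t=0$.

Given $t=1$, the first part is standard. Given $t=0$, the bit $Y_k$ is independent of $(Y_0,\dots,Y_{k-1})$. As before, $X_v$ collects the bits at $v$. The distribution is positive for $\delta>0$.

*Membership in the model.* Given its parents, $X_d$ determines its error bits and conversely: one first computes $t$ and then $Y_k$. The same holds directly at the other nodes. So cases 1 and 2 give invertible SEMs over $G$.

The same is true in case 3 unless $d\leftarrow v_{k+1}$. For then $t$ is an error bit at $d$, and the modified factor belongs to the line $v_{k-1}-d$.

In the remaining situation, $v_{k+1}\to d$ is not soft, because the route has no screen. Use $t$ itself as a residual bit at $d$. The bits $(t,e_k)$ are drawn from a law depending on $X_{v_{k+1}}$ and $e_{k-1}$, and no other error bit depends on them. Given the earlier components, the errors of the component of $d$ are thus still Markov for its lines. The law of $\varepsilon_\sigma$ depends on earlier variables only if $d\in\sigma$, and then only through $v_{k+1}\in\mathrm{pa}^\circ(d)$. Hence (A1)–(A3) and (2) hold.

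*Violation of the statement.* Let $T$ be the set of triplex indices of the first part. Let $T_0\subseteq T$ consist of those located in $B\cup C$, and put $E=(T\setminus T_0)\cup\{k\}$. The bits located in $A\cup B\cup C$ are $Y_0$, $Y_{T_0}$, $Y'_n$, the triplex bits of the second part, and possibly $R$.

Condition on $Y_{T_0}=y$, on $Y'_n=s$, and on the triplex bits of the second part being zero. Let $\Delta_\delta(y,s)$ be the total variation distance between the resulting laws of $X_D$ given $Y_0=0$ and given $Y_0=1$. If $q\in A$, we average over $R$, which is independent of all the conditioning bits. If the statement held, Lemma 7 would give $\Delta_\delta(y,0)=\Delta_\delta(y,1)$.

At $\delta=0$ the conditioning events still have positive probability, so $\Delta_\delta$ is continuous there. By Fact 4, all bits of the second part are then determined, and $t=s$. So $\Delta_0(y,s)$ measures the dependence between $Y_0$ and $Y_E$ given $Y_{T_0}=y$ and $t=s$.

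For $s=1$, Fact 4 gives a value $y$ with $\Delta_0(y,1)>0$.

For $s=0$, the bit $Y_k$ is independent of the rest of the first part. If $v_{k-1}\leftarrow v_k$, then $E=\{k\}$ by the choice of route. Otherwise $Y_0,\dots,Y_{k-1}$ have their standard law, so $Y_0$ is independent of $Y_T$. In both cases $\Delta_0(y,0)=0$.

The statement therefore fails for small $\delta>0$.

*Products.* Take independent copies of these finitely many examples, and let $X_v$ be the tuple of its versions. The product belongs to $M(G,\mathcal S)$. A conditional dependence in one factor persists in the product. So does a violation of the conclusion of Lemma 7: fix the values on $A\cup B\cup C$ in the other factors, and note that a common independent factor does not change total variation distance. ■

### Proof of Theorem 12

Step 1 is correct by (K2), Step 2 by Proposition 11 and flag-faithfulness, and Step 4 by (K4). For Step 3 we remove terminal sets, in the manner of Dor and Tarsi (1992).

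Let $N'$ be the set of remaining nodes. Call a non-empty $L\subseteq N'$ *removable* if the following hold for every path $a,c,b$ in $N'$ with $a,b$ non-adjacent.

- If $c\in L$, then the ends outside $L$ are exactly the tails of arrows in the recorded immorality or flag. In particular, both ends are in $L$ if the path is not a triplex.
- If the path is a triplex and an end is in $L$, then $c\in L$.

The last component in a chain of $G_{N'}$ is removable. Each requirement has the form "$u\in L$ implies $w\in L$" or "$u,w$ are not both in $L$". We can therefore find a removable set in polynomial time, by closing each single node under the implications and checking the exclusions.

Make the edges within $L$ lines, direct the other edges between $N'$ and $L$ into $L$, and continue with $N'\setminus L$. The result is a CG.

Consider a path $a,c,b$ at the first stage that removes one of its nodes. If $c$ is removed, the first requirement gives the path its recorded form. Otherwise it receives an arrow out of $c$, and by the second requirement it was not recorded as a triplex. Thus the constructed graph is strongly equivalent to $G$. Step 4 needs fewer than $|N|$ mergings, each found in polynomial time.

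If $P$ is also flag-faithful to $H$, the algorithm returns $H^\dagger$ as well, so $H$ is strongly equivalent to $G$. Conversely, a strongly equivalent graph has the same model by Theorem 5, and the same separations, tests and flags. Finally, $G^\dagger$ belongs to the class, and each of its arrows is in every member. ■

### Proof of Proposition 13

The parameter space is connected and open in a Euclidean space. Let $\Lambda(x)$ be diagonal, with entries $\exp(-\sum_u\gamma_{vu}\tanh x_u)$. The density of (3) is

$$(2\pi)^{-|N|/2}(\det\Omega)^{1/2}\det\Lambda(x)\,\exp\Big(-\tfrac12x^{\top}(I-\beta)^{\top}\Lambda(x)\,\Omega\,\Lambda(x)(I-\beta)x\Big).$$

Since $\tanh$ is bounded, every parameter point has a complex neighbourhood on which this function is holomorphic in the parameters and dominated by a fixed Gaussian function of $x$. Hence all marginal densities and conditional Kendall's taus are real analytic in the parameters and continuous in their other arguments.

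Each conditional independence and each rank test is thus a family of analytic identities. If it fails at one parameter point, it fails almost everywhere.

A conditional independence that is not a separation fails at some point with $\gamma=0$ (Levitz et al., 2001, Theorem 6.1). The rank tests of flags always hold. For any other test of $(a,c,b)$, make all variables outside $\{a,b,c\}$ independent, and give the errors unit variance.

- If $a\to c\leftarrow b$, take $X_c=X_b+e^{\tanh X_a}\varepsilon_c$ with independent errors. Given $X_a$, the pair $(X_b,X_c)$ is Gaussian with a correlation that varies with $X_a$. Its tau varies too.
- If $a-c\leftarrow b$, take $X_c=e^{\tanh X_b}\varepsilon_c$, with correlation $\frac12$ between $\varepsilon_a$ and $\varepsilon_c$. At $X_a=0$, tau is $0$ by symmetry. As $X_a\to\infty$, the ratio $X_c/X_a$ tends to $\frac12e^{\tanh X_b}$, so tau tends to $1$.

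Outside a finite union of null sets, Steps 1 and 2 therefore give the correct adjacencies, immoralities and flags. Steps 3 and 4 then return $G^\dagger$. ■
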